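\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{{\bf Recovering distributions from covariance and moment fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a distribution on a complete Riemannian manifold from its covariance field and from fields of higher moments.
Our main result is that the joint moments of distance and direction, up to an order depending only on the dimension, determine the distribution on any open set where they are known.
The metric is arbitrary, provided the moments are finite and are cut off before the cut locus. On Hadamard manifolds no cut-off is needed.
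On surfaces, away from cut loci, one weighted covariance field suffices, and we invert it by an explicit differential operator.
In dimension $n$ such a formula, with smooth weights, requires moments of order at least $n$.
Under a lower Ricci bound, one covariance field with an unbounded weight determines the distribution globally.
Curvature alone is not enough: we construct complete analytic surfaces of negative curvature on which no finite number of unweighted moment fields determines the distribution.
\end{abstract}

\section{Preliminaries}

A random point of a Riemannian manifold can be viewed from any point $q$ through the inverse exponential map. The second moments of these views form a tensor field.
Balov \cite{balov} introduced this covariance field, along with weighted versions of it, and posed the problem of recovering the distribution from it.
In $\mathbb{R}^n$ the unweighted field retains only two moments, and he proposed that curvature removes this defect.

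We show that curvature does not always remove it (Theorem \ref{th:counter}).
Weights do remove it, for every metric, as long as cut points are avoided. On surfaces one covariance field is then enough (Theorem \ref{th:surface}).
In higher dimensions covariance fields with smooth weights have no local inversion formula (Theorem \ref{th:order}), although an unbounded weight gives global uniqueness under a lower Ricci bound (Theorem \ref{th:ricci}).
The main result, Theorem \ref{th:main}, gives local recovery in every dimension from finitely many moment fields. It also avoids cut points, and it has no assumption of curvature bounds, symmetry, analyticity or genericity.

Throughout, $M$ is a complete connected smooth Riemannian manifold of dimension $n\ge2$, with distance $d$, volume measure $\V$ and tangent spaces $M_p$.
The standard facts recalled below can be found in \cite{chavel}.

\subsection{Polar coordinates}

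Let $S_p$ be the unit sphere of $M_p$. For $v\in S_p$ let $\gamma_v(t)=\exp_p(tv)$, and let $t_v\le\infty$ be the distance to the cut point along $\gamma_v$.
With $U(p)$ we denote the complement of the cut locus of $p$. It has full volume, and $q\in U(p)$ if and only if $p\in U(q)$. We write $\overrightarrow{qp}=\exp_q^{-1}p$.

For fixed $p$ and variable $q\in U(p)\setminus\{p\}$ put
$$
t=d(p,q),\qquad u=\nabla t=-\overrightarrow{qp}/t,\qquad A=\nabla u=\nabla^2t .
$$
In the polar coordinates $q=\gamma_v(t)$, $0<t<t_v$, we have $u=\dot\gamma_v(t)$ and $d\V=D(t,v)\,dt\,dv$.
The density $D$ is a determinant of Jacobi fields, so it is smooth for $t\ge0$, and $D=t^{n-1}+O(t^{n+1})$.
A prime will denote differentiation in $t$. If $\mathcal R_u$ is the Jacobi curvature operator, which is quadratic in $u$, then
\begin{equation}\label{eq:riccati}
Au=0,\qquad D'=D\tr A,\qquad \nabla_uA=-A^2-\mathcal R_u .
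\end{equation}
On a surface of Gaussian curvature $K$ this reduces to $D''=-KD$.

\subsection{Polynomials on the unit sphere bundle}

A function on the unit sphere bundle $SM$ is a {\it polynomial of degree at most $k$} if it has the form
$v\mapsto\sum_{i\le k}T_i(v,\dots,v)$ for smooth tensor fields $T_i$.
The same definition applies to functions with values in a tensor bundle.
Let $X$ be the covariant derivative along the geodesic flow. It replaces $T_i$ by $\nabla T_i$, and so it raises the degree by at most one.

Let $\mathcal E_q$ be the space of functions $B\mapsto e[B]$ on the endomorphisms of $M_q$ that is spanned by the minors of $B$ of orders $0,1,\dots,n$.
The minor of order $0$ is the constant $1$.
These spaces form the tensor bundle $\mathcal E=\bigoplus_i \mathrm{End}(\bigwedge^iTM)^*$, which inherits an inner product and a connection from $M$. Its rank is
$$
b=\sum_{i=0}^n\binom ni^2=\binom{2n}n .
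$$
We write $\sigma_j\in\mathcal E_q$ for the $j$-th elementary symmetric function of the eigenvalues.

It is classical that a matrix Riccati equation becomes linear in Pl\"ucker coordinates. We need the following form of this fact.

\begin{lemma}\label{lem:minors}
There are $\mathcal E$-valued polynomials $e_0,e_1,\dots$ on $SM$, with $e_j$ of degree at most $j$, such that for every $p\in M$
\begin{equation}\label{eq:Dj}
D^{(j)}=D\cdot e_j(u)[A]\quad\textrm{on }U(p)\setminus\{p\}.
\end{equation}
The vectors $e_0(v),\dots,e_n(v)$ are linearly independent for every $v\in SM$.
\end{lemma}
{\it Proof.}
Up to sign, the minors of $B$ are the $n\times n$ minors of the $2n\times n$ matrix $\binom IB$.
The matrices $\binom{I+sB}{B}$ and $\binom{I}{B+sC}$ are obtained from it by left multiplication with matrices independent of $B$.
By the Cauchy--Binet formula, for $e\in\mathcal E_q$ the functions
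$$
B\mapsto\det(I+sB)\,e[B(I+sB)^{-1}],\qquad B\mapsto e[B+sC]
$$
belong to $\mathcal E_q$. So do their derivatives at $s=0$, which are
$$
(\Lambda e)[B]=e[B]\tr B-de_B(B^2),\qquad (\partial_Ce)[B]=de_B(C).
$$
The operator $\Lambda$ raises the order of minors by one, and $\partial_C$ lowers it by one. Define
$$
e_0=1,\qquad e_{j+1}(v)=(Xe_j)(v)+\Lambda e_j(v)-\partial_{\mathcal R_v}e_j(v).
$$
Differentiating in a parallel frame and using (\ref{eq:riccati}) gives (\ref{eq:Dj}) by induction.
Also by induction, the part of $e_j$ made of minors of order $i$ has degree at most $j-i$ in $v$, and vanishes for $i>j$.
The part of order $j$ is $\Lambda^j1$. On diagonal matrices one checks the invariant identity $\Lambda\sigma_j=(j+1)\sigma_{j+1}$.
Hence $\Lambda^j1=j!\,\sigma_j$, which is non-zero for $j\le n$. This gives the independence.
\qquad$\Box$

\subsection{Distributions and the cut locus}

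By a distribution we mean a Borel probability measure on $M$. No density is assumed.
We identify a locally integrable function $f$ with the measure $f\,d\V$, and understand derivatives in the weak sense.

\begin{definition}
Let $\Omega\subset M$ be open and $0<R\le\infty$. A point $p$ is $(\Omega,R)$-regular if $\Omega$ contains no cut point of $p$ at distance less than $R$ from $p$.
A distribution is $(\Omega,R)$-regular if all points of its support are.
\end{definition}
Every distribution is $(\Omega,R)$-regular when the injectivity radius is at least $R$ on $\Omega$. On any $M$ this holds for bounded $\Omega$ and small $R$.
On a Hadamard manifold it holds for $\Omega=M$ and $R=\infty$.

\begin{lemma}\label{lem:regular}
Let $Q\subset\Omega$ be compact and let $p$ be $(\Omega,R)$-regular.
\begin{enumerate}
\item[(i)] Put $t_*=\min(t_v,R)$. Either $t_*=R<\infty$, or $\gamma_v(t)\notin Q$ for all $t<t_*$ sufficiently close to $t_*$.
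\item[(ii)] At the points of $Q$ with $0<t<R$ we have
$$
\|A\|\le C\big(1+t^{-1}+(R-t)^{-1}\big),
$$
where $C$ does not depend on $p$.
\end{enumerate}
\end{lemma}
{\it Proof.}
If $t_v<R$, then $\gamma_v(t_v)\notin\Omega$. If $t_*=\infty$, then $\gamma_v$ is a minimizing ray and leaves every compact set. This proves (i).

Choose $\epsilon>0$ such that the closed $\epsilon$-neighborhood of $Q$ lies in $\Omega$, and such that
$\|\nabla^2d(x,\cdot)\|\le C/d(x,q)$ at $q\in Q$ whenever $0<d(x,q)\le\epsilon$.
Let $q=\gamma_v(t)\in Q$ with $t<t_*$. Put $s=\min(\epsilon,t,(R-t)/2)$ and $x_\pm=\gamma_v(t\pm s)$.
By regularity $\gamma_v$ minimizes up to $x_+$. Therefore the triangle inequalities
$$
d(p,x_+)-d(x_+,\cdot)\le d(p,\cdot)\le d(p,x_-)+d(x_-,\cdot)
$$
are equalities at $q$. Comparing Hessians gives $\|A\|\le C/s$.
\qquad$\Box$

\section{Covariance and moment fields}

\subsection{Definition}

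\begin{definition}
The moment field of order $k$ and weight $\psi$ of a distribution $F$ is the symmetric tensor field
$$
\Sigma_k[\psi](q)=\int_{U(q)\setminus\{q\}}\psi(t)\,u^{\otimes k}\,dF(p).
$$
Fields of order two are called covariance fields.
\end{definition}
We identify fields that agree almost everywhere. By Fubini's theorem, the domain of integration has full $F$-measure for almost every $q$.

The covariance field with amplitude function $r$ of \cite{balov} is $\Sigma_2[t^2r(t)]$.
The amplitudes $r(t)=(1-a/t)^2$, recommended there for numerical reasons, correspond to the weights $(t-a)^2$.
The unweighted, or {\it default}, fields are
$$
\int(\overrightarrow{qp})^{\otimes k}\,dF(p)=(-1)^k\Sigma_k[t^k](q);
$$
for their use in the theory of means see Pennec \cite{pennec}.

Recovery theorems are known for special geometries. In $\mathbb R^n$ the field $\Sigma_1[1]$ determines $F$ (Koltchinskii \cite{kolt}), and Konen \cite{konen} inverts it by an operator that is local for odd $n$.
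D\'iaz Mart\'inez, M\'emoli and Mio \cite{dmm} study Euclidean covariance fields with Gaussian and truncated weights, and prove recovery in the Gaussian case.
On real hyperbolic space $\Sigma_0[t]$ determines $F$ (Lyons \cite{lyons}). The discrete problem on spheres is treated in \cite{balov2}.
On manifolds of bounded geometry, Hartmann, Li and Mio \cite{hlm} build a covariance from the heat kernel in place of the distance.

\subsection{Default fields in negative curvature}

\begin{theorem}\label{th:counter}
There are complete analytic metrics $g_L$, $L=1,2,\dots$, on $\mathbb R^2$ with curvature $-1\le K<0$, converging smoothly on compact sets to the hyperbolic metric, each of which has the following property.
For every $N$ and every disc centered at the origin, there are infinitely many distributions with smooth densities supported in the disc, whose default moment fields of orders $k\le N$ coincide on the whole surface.
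\end{theorem}
{\it Proof.}
In polar coordinates $(w,\theta)$ on $\mathbb R^2$ put $x=(1+w^2)^{-1/2}$ and
$$
g_L=\lambda(x)^2dw^2+w^2d\theta^2,\qquad \lambda(x)=x+\int_x^1(1-s^2)^L\,ds .
$$
Since $d\lambda/dx=1-(1-x^2)^L$, we can write
\begin{equation}\label{eq:lambda}
\lambda(x)=\alpha+\sum_{i=1}^L\beta_ix^{2i+1},\qquad\alpha>0 .
\end{equation}
The absence of a linear term is what matters. For example, $\lambda=(2+x^3)/3$ when $L=1$.

The function $\lambda$ is analytic in $w^2$ and equals $1$ at $w=0$, so $g_L$ is analytic. It is complete because $\lambda\ge\alpha$.
Its curvature is $K=-(x/\lambda)^3\,d\lambda/dx\in[-1,0)$.
As $L\to\infty$, $\lambda(x)\to x$ smoothly on compact subsets of $(0,1]$, and $\lambda=x$ gives the hyperbolic metric.

Along a unit speed geodesic, $c=w^2\dot\theta$ is constant by Clairaut's relation.
Put $z=w\lambda\dot w$. The velocity has components $(z/w,c/w)$ in the orthonormal polar frame, so $z^2+c^2=w^2$, and consequently $\dot z=1/\lambda$.
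Thus, up to an additive constant, arc length equals
$$
\int_0^z\lambda\big((1+c^2+\zeta^2)^{-1/2}\big)d\zeta
=\alpha z+\sum_{i=1}^L\frac{\beta_i}{(1+c^2)^i}\int_0^{zx}(1-s^2)^{i-1}ds ,
$$
where we used (\ref{eq:lambda}) and substituted $s=\zeta(1+c^2+\zeta^2)^{-1/2}$.
Since $z^2=w^2-c^2$, the right hand side is $zT(c,w)$, with $T$ a polynomial in $c^2$, $(1+c^2)^{-1}$, $w^2$ and $x$.
The function
$$
H(c,w)=-T+(w^2-c^2)\,c^{-1}\partial_cT
$$
is a polynomial in the same four quantities.

Let $0<w_1<w_2$ and fix $p$ on the circle $w=w_1$. Parametrize the directions at $p$ by $c=w_1\sin\varphi$, $z_1=w_1\cos\varphi$.
Each ray from $p$ meets the circle $w=w_2$ once, at a point $q$ where $z$ equals $z_2=\sqrt{w_2^2-c^2}$.
The polar angle $\Theta(\varphi)$ of $q$ runs once around that circle.
Writing $T_i=T(c,w_i)$ and $H_i=H(c,w_i)$, we have
$$
t=z_2T_2-z_1T_1,\qquad \frac{dt}{d\varphi}=c\Big(\frac{z_1}{z_2}H_2-H_1\Big).
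$$
The first variation formula gives $dt=c\,d\Theta$. Hence $d\Theta=(z_1H_2/z_2-H_1)\,d\varphi$.

Now let $F$ be uniform on the circle $w=w_1$. Consider, at radius $w_2$, a component of $\Sigma_k[t^k]$ in the polar frame with $l$ angular indices.
By rotational symmetry we may average over $q$ instead of $p$, and the component is
\begin{equation}\label{eq:component}
\frac1{2\pi w_2^k}\int_0^{2\pi}(z_2T_2-z_1T_1)^k\,z_2^{k-l}c^l\Big(\frac{z_1}{z_2}H_2-H_1\Big)d\varphi .
\end{equation}
For odd $l$ it vanishes, by the substitution $\varphi\mapsto-\varphi$.
For even $l$ expand the integrand in monomials $z_1^iz_2^j$, where $i+j=2k-l$ and $j\ge-1$.
The substitution $\varphi\mapsto\pi-\varphi$ changes the sign of $z_1$ only, so the terms with odd $i$ integrate to zero.
In the remaining terms $j$ is even and non-negative, and $z_2^j=(w_2^2-c^2)^{j/2}$.

Therefore (\ref{eq:component}) is $w_2^{-k}$ times a polynomial in $w_2^2$ and $(1+w_2^2)^{-1/2}$.
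The coefficients depend on $w_1$, but the degree is bounded in terms of $k$ and $L$ alone.
On an analytic Hadamard manifold $\overrightarrow{qp}$ is analytic in $(q,p)$. So the component is analytic in $w_2\in(0,\infty)$, and the same expression holds for $w_2\le w_1$.

We conclude that the default fields of orders $k\le N$ of all these circles lie in one finite dimensional space.
So do the fields of $h\,d\V$, for every smooth radial function $h$ supported in a fixed closed annulus inside the disc.
Hence there is such an $h\ne0$, with $\int h\,d\V=0$, whose fields vanish.
Take a smooth density $f$ supported in the disc and positive on the annulus. The densities $f+\epsilon h$, for small $\epsilon$, have the same fields.
\qquad$\Box$

Taking products of manifolds and of distributions gives the same failure on non-flat Hadamard manifolds of every dimension $n\ge2$.

\section{Recovering a distribution from its moment fields}

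\subsection{Recovering on surfaces}

On every Hadamard surface, the ones above included, the amplitude $(1-a/t)^2$ restores all the lost information.

\begin{theorem}\label{th:surface}
Let $n=2$ and $a>0$. Let $F$ be an $(\Omega,\infty)$-regular distribution with finite second moment, and put $\Sigma=\Sigma_2[(t-a)^2]$ and $\rho=\tr\Sigma$. Then in $\Omega$
\begin{equation}\label{eq:inversion}
2\pi a^2F=\dv\dv\Sigma-2\Delta\rho+K\rho+2 .
\end{equation}
For any $(\Omega,a)$-regular $F$ the same formula holds with $\Sigma=\Sigma_2[(a-t)_+^2]$, if the last term is replaced by $2F(\{p:d(p,q)<a\})$.
\end{theorem}
{\it Proof.}
Let $\psi$ be either weight, with $R=\infty$ or $R=a$ respectively. Let $p$ be in the support of $F$ and $\phi\in C_c^\infty(\Omega)$.
Along $\gamma_v$ we have $\nabla^2\phi(u,u)=\phi''$. We integrate by parts on $0<t<t_*$.
There are no terms at $t_*$, by Lemma \ref{lem:regular}(i) and because $\psi(a)=\psi'(a)=0$. Since $D(0)=0$ and $D'(0)=1$,
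$$
\int\psi\,\nabla^2\phi(u,u)\,d\V=2\pi\psi(0)\phi(p)+\iint(\psi D)''\phi\,dt\,dv .
$$
The function $\psi(t)$ is locally Lipschitz on $M$, so
$$
\int\psi\,\Delta\phi\,d\V=-\iint\psi'\phi'D\,dt\,dv=\iint(\psi'D)'\phi\,dt\,dv .
$$
The equation $D''=-KD$ gives $(\psi D)''-2(\psi'D)'=-(\psi''+K\psi)D$. Thus
\begin{equation}\label{eq:pointwise}
2\pi\psi(0)\phi(p)=\int\Big(\psi\,\big(\nabla^2\phi(u,u)-2\Delta\phi+K\phi\big)+\psi''\phi\Big)d\V .
\end{equation}
It remains to integrate in $p$ with respect to $F$ and apply Fubini's theorem.
\qquad$\Box$

The computation also applies to $\psi=1$ with $R=\infty$. It then gives $2\pi F=\dv\dv\Sigma_2[1]+K$, with no moment assumption.
In this case (\ref{eq:pointwise}) is the classical identity behind the proof of the Gauss--Bonnet theorem by unit vector fields, see \cite{chern}.

Formula (\ref{eq:inversion}) is stable in the Wasserstein distance $W_1$.

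\begin{corollary}
Let $F$ and $\tilde F$ be $(\Omega,\infty)$-regular distributions on a surface, supported in a compact set $Q\subset\Omega$, and let $\Sigma$ and $\tilde\Sigma$ be their covariance fields of weight $(t-a)^2$.
If $Q'\subset\Omega$ is a compact neighborhood of $Q$, then
$$
W_1(F,\tilde F)\le C\Big(\int_{Q'}\|\Sigma-\tilde\Sigma\|\,d\V\Big)^{1/2},
$$
where $C$ does not depend on the distributions.
\end{corollary}
{\it Proof.}
Denote the integral by $\delta$. We may assume $\delta\le1$.
Let $f$ be 1-Lipschitz and vanish at a point of $Q$. For $0<\epsilon\le1$, cutting off and mollifying in charts gives a smooth $\phi$ supported in $Q'$,
with $|\phi-f|\le C\epsilon$ on $Q$ and $\|\phi\|_{C^2}\le C/\epsilon$.
By (\ref{eq:inversion}), $|\int f\,d(F-\tilde F)|\le C(\epsilon+\delta/\epsilon)$. Now minimize in $\epsilon$.
\qquad$\Box$

\begin{example}
The regularity assumption cannot be dropped. On $\mathbb S^2$ we have $D=\sin t$, and the integration by parts leaves a term at $t=\pi$.
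For $\Omega=\mathbb S^2$ the left hand side of (\ref{eq:inversion}) becomes
$$
2\pi\big(a^2F+(\pi-a)^2\check F\big),
$$
where $\check F$ is the antipodal image of $F$. This determines $F$ when $a\ne\pi/2$.
For $a=\pi/2$, the value singled out in \cite{balov}, $F$ and $\check F$ have the same covariance field, because the antipodal map replaces $(t,u)$ by $(\pi-t,-u)$.
\qquad$\Box$
\end{example}

\subsection{The order of an inversion formula}

Next we ask whether (\ref{eq:inversion}) has an analogue in higher dimensions.

\begin{definition}
A local inversion formula of order $k$ in dimension $n$ consists of finitely many weights $\psi_i\in C^\infty[0,\infty)$, orders $k_i\le k$ and linear differential operators $P_i$.
The operators are defined on every complete $n$-manifold and commute with isometries between open subsets of such manifolds. We require that
$$
F=\sum_iP_i\Sigma_{k_i}[\psi_i]\quad\textrm{in }\Omega
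$$
for every compactly supported $(\Omega,\infty)$-regular distribution $F$.
\end{definition}
Thus (\ref{eq:inversion}) is a formula of order two. Its constant term is $2\Sigma_0[1]$.

\begin{example}
In dimension three there is a formula of order three. Let $E$ be the Einstein tensor, so that $\dv E=0$.
Let $\kappa_1,\kappa_2$ be the eigenvalues of $A$ on $u^\perp$, and let $K_1,K_2$ be the diagonal entries of $\mathcal R_u$ in the corresponding orthonormal basis. From (\ref{eq:riccati}),
$$
D''=D\big(2\kappa_1\kappa_2-\Ric(u,u)\big),
$$
$$
(D\kappa_1\kappa_2)'=-D(\kappa_1K_2+\kappa_2K_1)=D\tr(EA)=D\dv(Eu).
$$
Hence $D'''=D\dv\big(2Eu-\Ric(u,u)u\big)$. The vector field in this expression is bounded, so its weak divergence has no mass at $p$.
Since $D''(0)=2$, three integrations by parts give $\dv^3u^{\otimes3}=8\pi\delta_p+D'''/D$. Therefore, for $S=\Sigma_3[1]$,
$$
8\pi F=\dv\big(\dv\dv S+\Ric\cdot S-2E\tr S\big),
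$$
where the dot is contraction in two indices.
\qquad$\Box$
\end{example}

\begin{theorem}\label{th:order}
A local inversion formula in dimension $n$ has order at least $n$. In particular, covariance fields admit such a formula only for $n=2$.
\end{theorem}
{\it Proof.}
Suppose there is a formula of order $n-1$. On $\mathbb R^n$ each $P_i$ commutes with rigid motions.
So it has constant coefficients, and its symbol at $\xi$, evaluated on $v^{\otimes k_i}$, is an orthogonally invariant polynomial in $(\xi,v)$.
Such polynomials are generated by $|\xi|^2$, $\xi\cdot v$ and $|v|^2$, see \cite{weyl}. Thus $P_i$ is a polynomial in $\Delta$, $\dv$ and $\tr$.

We apply $\Delta$ to the formula for $F=\delta_p$, and remove the scalar terms by the identity $\Delta\psi(t)=\dv(\psi'(t)u)$.
On flat open sets without cut points of $p$ we obtain $\Delta\delta_p=\mathcal L(t)$, where
$$
\mathcal L(f)=\sum_{s\ge0}\sum_{k=1}^{n-1}\Delta^s\dv^k\big(\psi_{s,k}(f)\,(\nabla f)^{\otimes k}\big)
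$$
is a finite sum with $\psi_{s,k}\in C^\infty[0,\infty)$. Since $\Delta\delta_p\ne0$ in $\mathbb R^n$, not all $\psi_{s,k}$ vanish.

We claim that $\mathcal L(f)=0$ for every smooth positive local solution of $|\nabla f|=1$ in $\mathbb R^n$.
Near a given point, in coordinates obtained by following $\nabla f$ from a level set, the Euclidean metric is $dt^2+h_t$. Here $t=f$, and $h_t$ is a family of metrics on a small $(n-1)$-disc.
Regard the disc as a part of $\mathbb S^{n-1}$. After shrinking, extend $h_t$ to a smooth family of metrics on $\mathbb S^{n-1}$, $t>0$, equal to $t^2$ times the round metric for small and for large $t$.
Then $dt^2+h_t$ is a complete smooth metric on $\mathbb R^n$, in which $t$ is the distance from the origin and the origin has no cut points.
The formula for the point mass at the origin gives the claim.

Let $\mu$ be the largest value of $2s+k$ with $\psi_{s,k}\not\equiv0$. Among the pairs attaining it, let $(s_0,k_0)$ have the smallest $k$.
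Choose $\ell>0$ with $\psi_{s_0,k_0}(\ell)\ne0$.
Let $f$ be any smooth solution of $|\nabla f|=1$ near $0$. With $u=\nabla f$ and $A=\nabla^2f$ we have $\nabla_uu=0$ and $\nabla_uA=-A^2$, whence
$\dv(e[A]\,u^{\otimes i})=(\Lambda e)[A]\,u^{\otimes(i-1)}$ and $\dv^ku^{\otimes k}=k!\,\sigma_k[A]$.
Apply the claim to $\ell+\epsilon f(x/\epsilon)$, multiply by $\epsilon^\mu$ and let $\epsilon\to0$. At the origin we get
\begin{equation}\label{eq:top}
\sum_{2s+k=\mu}k!\,\psi_{s,k}(\ell)\,\Delta^s\sigma_k[\nabla^2f]=0 .
\end{equation}

Put
$$
h=\tfrac12(x_1^2+\dots+x_{k_0-1}^2)+x_{k_0}^{2s_0+2}.
$$
It does not depend on $x_n$, because $k_0<n$.
Let $f$ be the solution with $f=\eta h$ on $x_n=0$ and $\partial_nf>0$.
By the method of characteristics it is smooth in $(x,\eta)$ near $(0,0)$, and $f=x_n+\eta h+O(\eta^2)$ together with all derivatives.
So $\sigma_k[\nabla^2f]=\eta^k\sigma_k[\nabla^2h]+O(\eta^{k+1})$, and the coefficient of $\eta^{k_0}$ in (\ref{eq:top}) is
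$k_0!\,(2s_0+2)!\,\psi_{s_0,k_0}(\ell)\ne0$. This is a contradiction.
\qquad$\Box$

\subsection{Unbounded weights}

Theorem \ref{th:order} concerns local formulas. It does not exclude that a covariance field known on all of $M$ determines $F$.
We can achieve this, with no condition on the cut locus, by using a weight that is infinite at $t=0$.
The idea of transplanting a kernel from a model space is that of Cheeger and Yau \cite{cy}.

For $\kappa\ge0$ let $D_0=(\sinh(\kappa t)/\kappa)^{n-1}$, with $D_0=t^{n-1}$ if $\kappa=0$, and let $\omega$ be the volume of $\mathbb S^{n-1}$.
Let $\psi(t)$ be the Green function of $1-\Delta$ on the simply connected space of constant curvature $-\kappa^2$.
It is positive and decreasing, $\psi D_0$ is integrable, and
$$
(\psi'D_0)'=\psi D_0,\qquad \lim_{t\to0}\psi'D_0=-1/\omega .
$$
For instance, $\psi=e^{-t}/(4\pi t)$ when $n=3$ and $\kappa=0$.

\begin{theorem}\label{th:ricci}
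Let $\Ric\ge-(n-1)\kappa^2$ on $M$, and let $\psi$ be the weight above. For every distribution $F$, the covariance field $\Sigma_2[\psi]$ is finite almost everywhere and its trace determines $F$.
\end{theorem}
{\it Proof.}
Bishop's comparison theorem says that $D'/D\le D_0'/D_0$ and $D\le D_0$ for $0<t<t_v$.
So $m(p)=\int\psi(t)\,d\V$ is positive and bounded, and the field is integrable.
For $\phi\in C_c^\infty(M)$, integration by parts gives
\begin{equation}\label{eq:green}
\int\psi\,(\phi-\Delta\phi)\,d\V=\iint(\psi\phi+\psi'\phi')D\,dt\,dv=\phi(p)-\int\phi\,d\tau_p ,
\end{equation}
where
$$
\int\phi\,d\tau_p=\int_{S_p}\!\int_0^{t_v}\big((\psi'D)'-\psi D\big)\phi\,dt\,dv-\int_{\{t_v<\infty\}}(\psi'D\phi)\big|_{t=t_v}\,dv .
$$
We have $(\psi'D)'-\psi D=\psi'D\,(D'/D-D_0'/D_0)\ge0$ and $\psi'\le0$. Thus $\tau_p$ is a non-negative measure.
Each direction $v$ contributes at most $1/\omega-\int_0^{t_v}\psi D\,dt$ to its mass, so $\tau_p(M)\le1-m(p)$.

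Let $\nu$ be the difference of two distributions whose fields have the same trace.
Integrating (\ref{eq:green}) with respect to $\nu$, we get $|\int\phi\,d\nu|\le\sup|\phi|\int(1-m)\,d|\nu|$.
Hence $|\nu|(M)\le\int(1-m)\,d|\nu|$. Since $m>0$, this forces $\nu=0$.
\qquad$\Box$

\subsection{Recovering in arbitrary dimension}

We come to the main result. It is local, its weights are polynomials up to the cut-off, and the number of fields does not depend on the metric.

The proof of (\ref{eq:inversion}) rested on the equation $D''=-KD$, whose coefficient does not involve the unknown point $p$.
Lemma \ref{lem:minors} offers a substitute, since any $b+1$ of the vectors $e_j$ are linearly dependent.
The difficulty is that the leading coefficient of the resulting equation may vanish on a closed set about which we know nothing, and $F$ may be carried by that set.
We overcome it by a descending induction on the order of the equation.

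\begin{theorem}\label{th:main}
Let $N=\binom{2n}n^2$. Let $\Omega$ be an open subset of a complete Riemannian $n$-manifold, $0<R\le\infty$, and let $F$ and $\tilde F$ be $(\Omega,R)$-regular distributions.
If $R=\infty$, assume that they have finite moments of order $N$. If their fields
\begin{equation}\label{eq:fields}
\Sigma_k[t^j1_{t<R}],\qquad 0\le j,k\le N,
\end{equation}
agree almost everywhere in $\Omega$, then $F=\tilde F$ on $\Omega$.
\end{theorem}
{\it Proof.}
Put $\nu=F-\tilde F$. For $m\ge1$ consider the Gram determinant and its integral over directions,
$$
G_m(v)=\det\big(\langle e_i(v),e_j(v)\rangle\big)_{0\le i,j<m}\ge0,\qquad \bar G_m(q)=\int_{S_q}G_m(v)\,dv .
$$
The sets $Z_m=\{q\in\Omega:\bar G_m(q)=0\}$ are closed in $\Omega$, and $G_m$ vanishes on all of $S_q$ when $q\in Z_m$.
By Lemma \ref{lem:minors}, and because $\mathcal E$ has rank $b$,
$$
\emptyset=Z_{n+1}\subset Z_{n+2}\subset\dots\subset Z_{b+1}=\Omega .
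$$
It is therefore enough to prove the following for $n+1\le m\le b$:
\begin{equation}\label{eq:step}
\textrm{if $\nu|_\Omega$ is concentrated on $Z_{m+1}$, then it is concentrated on $Z_m$.}
\end{equation}

Fix $m$. Take the $(m+1)\times(m+1)$ matrix whose first $m$ rows are $(\langle e_i,e_j\rangle)_{j=0}^m$, $0\le i<m$, and whose last row is $(e_0,\dots,e_m)$.
Expanding its determinant along the last row defines
$$
e^*=\sum_{j=0}^mc_je_j,\qquad c_m=G_m .
$$
Since $\langle e_i,e_j\rangle$ has degree at most $i+j$, the cofactor $c_j$ is a polynomial of degree at most $m^2-j$.
We have $\langle e^*,e_i\rangle=0$ for $i<m$ and $\langle e^*,e_m\rangle=G_{m+1}$. Hence $\|e^*\|^2=G_mG_{m+1}$, and
\begin{equation}\label{eq:vanish}
e^*(v)=0\quad\textrm{for }v\in S_q,\ q\in Z_{m+1}.
\end{equation}

Let $\chi(t)=t^{m-n}(1-t/R)_+^m$, where the second factor is $1$ if $R=\infty$.
Let $\phi\in C_c^\infty(\Omega)$, let $p$ be $(\Omega,R)$-regular and $v\in S_p$. Put
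$$
y_j(t)=\chi(t)\,\phi(\gamma_v(t))\,c_j(\dot\gamma_v(t)),\qquad 0\le t<t_* .
$$
By Lemma \ref{lem:regular}(i), either $y_j$ is zero near $t_*$, or $t_*=R<\infty$ and the derivatives of $y_j$ of order less than $m$ vanish there. So for $j\le m$
$$
(-1)^j\int_0^{t_*}y_j^{(j)}D\,dt-\int_0^{t_*}y_jD^{(j)}dt=\sum_{i=0}^{j-1}(-1)^iy_j^{(i)}(0)\,D^{(j-1-i)}(0).
$$
A term on the right can be non-zero only if $i\ge m-n$ and $j-1-i\ge n-1$. This forces $j=m$ and $i=m-n$, and that term equals
$$
C_m\,\phi(p)\,G_m(v),\qquad C_m=(-1)^{m-n}(m-n)!\,(n-1)! .
$$
We sum over $j$, integrate over $v$ and use (\ref{eq:Dj}). The result is
\begin{equation}\label{eq:key}
C_m\,\bar G_m(p)\,\phi(p)=\int_{\{t<R\}}\Phi(t,u)\,d\V-\int\phi\,\chi(t)\,e^*(u)[A]\,d\V ,
\end{equation}
where
$$
\Phi=\sum_{j=0}^m(-1)^j(\partial_t+X)^j(\chi\,\phi\,c_j).
$$
The function $\Phi$ is defined on $[0,R)\times SM$ and does not depend on $p$.
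It is a polynomial of degree at most $2m-n\le N$ in $t$ and of degree at most $m^2\le N$ on $SM$.
Its coefficients are smooth tensor fields with compact support in $\Omega$.

Now integrate (\ref{eq:key}) with respect to $\nu$.
By Fubini's theorem, the first term on the right becomes a sum of pairings of these coefficients with the fields (\ref{eq:fields}) of $\nu$. So it is zero.

For the second term, note that $\det A=0$, so only minors of order less than $n$ contribute to $e^*(u)[A]$.
By Lemma \ref{lem:regular}(ii) and the choice of $\chi$, on a compact set $Q\subset\Omega$ we have
$$
|\chi(t)\,e^*(u)[A]|\le C(t^{1-n}+t^{m-n}),
$$
with $C$ independent of $p$. The integral of $t^{1-n}$ over $Q$ is bounded uniformly in $p$.
The term $t^{m-n}$ is controlled by $t<R$ if $R$ is finite, and by the moment assumption otherwise.
Therefore
$$
h(q)=\int\chi(t)\,e^*(u)[A]\,d\nu(p)
$$
is locally integrable in $\Omega$, and Fubini's theorem applies again. As $\phi$ was arbitrary, we obtain an equality of measures on $\Omega$,
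$$
C_m\,\bar G_m\,d\nu=-h\,d\V .
$$
Under the hypothesis of (\ref{eq:step}) the left hand side is concentrated on $Z_{m+1}$.
By (\ref{eq:vanish}), $h=0$ on $Z_{m+1}$, so the right hand side is concentrated on the complement of $Z_{m+1}$.
Both sides must vanish. Thus $\bar G_m\,d\nu=0$ on $\Omega$, which proves (\ref{eq:step}).
\qquad$\Box$

The proof is constructive on a dense open subset of $\Omega$.
Indeed, the open sets $(\operatorname{int}Z_{m+1})\setminus Z_m$ have dense union, and for $\phi$ supported in one of them the last term of (\ref{eq:key}) is zero.
There (\ref{eq:key}) expresses $F$ as a linear differential operator, of order at most $b$, applied to the fields (\ref{eq:fields}).

We used only that $\nu$ is a finite signed measure with regular support and the stated moments. This shows that the fields also capture convergence of distributions.

\begin{corollary}
Let the injectivity radius of $M$ be at least $R$, where $0<R<\infty$.
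Distributions $F_i$ converge weakly to a distribution $F$ if and only if their fields (\ref{eq:fields}) converge locally in $L^1$ to those of $F$.
\end{corollary}
{\it Proof.}
Suppose that $F_i$ converges vaguely to a measure $\mu$. For almost every $q$, $\mu$ gives no mass to $q$ or to the sphere of radius $R$ about $q$.
The integrands of (\ref{eq:fields}) are bounded, compactly supported in $p$, and continuous off these two sets.
So the fields converge to those of $\mu$ boundedly and almost everywhere. This proves necessity.
Conversely, if the fields converge to those of $F$, then every vague limit point of $F_i$ has the same fields as $F$, and hence equals $F$.
Vague convergence to a probability measure is weak convergence.
\qquad$\Box$

\subsection{Summary}

The default covariance field can lose information even in strictly negative curvature, and finitely many higher default moments need not restore it.
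Weights change the picture. If cut points are avoided, then on any complete Riemannian manifold a finite list of moment fields, depending only on the dimension and the cut-off radius, determines a distribution on each open set where the fields are known.

For local inversion formulas, the least order is two on surfaces, three on 3-manifolds, and at least $n$ in dimension $n$.
We do not claim that the number $N$ in Theorem \ref{th:main} is the smallest possible.
We also leave open whether, for $n\ge3$, a single covariance field with a bounded weight determines the distribution on every Hadamard manifold.

\end{document}
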